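# THE TRIANGLE INEQUALITY FOR SIMULATED CRITICAL VALUES AND SUBVECTOR INFERENCE IN INSTRUMENTAL VARIABLES ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The critical value of Horowitz's (2018) non-Studentized Anderson-Rubin test depends on the parameter value being tested, so a composite hypothesis requires a global search over the nuisance parameter. This paper asks how the critical value can vary and when the search can be avoided. We show that the square root of the critical value satisfies the triangle inequality as a function of the residuals, in all samples and with any number of instruments, if and only if the nominal level is at most $1/e$. No other $\ell_p$ norm satisfies the underlying Gaussian inequality at that level. For the $\ell_1$ and maximum norms we find the exact threshold, which tends to zero with the dimension. We then show that substituting an estimate for the nuisance parameter can make the size of the test equal to one. A single first-stage factor corrects this, whatever the strength of the instruments.

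Key Words: Weak instruments, projection test, Gaussian quadratic form, convexity of quantiles

JEL Listing: C12, C26

## 1. INTRODUCTION

Horowitz (2018) proposed testing hypotheses in instrumental variables (IV) models with the squared Euclidean length of the vector of sample moments. The statistic is not Studentized. Its critical value is a quantile of the squared length of a normal vector whose covariance matrix is estimated at the hypothesized parameter value. A hypothesis about a subvector is rejected if the statistic exceeds the critical value at every value of the nuisance parameter.

This rule is hard to apply, because the critical value has no closed form and moves with the nuisance parameter. Horowitz (2018, Section 2.2) suggests that in practice it usually suffices to examine the point that minimizes the statistic. Whether that is safe depends on how the critical value behaves elsewhere. This raises a basic question: is the critical value a convex function of the residuals? Quantiles are not subadditive in general, so the answer is not evident.

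This paper obtains four results.

1. The $1-\alpha$ quantile of the Euclidean length of a centered normal vector is subadditive in every dimension if and only if $\alpha\le 1/e\approx0.368$. At such levels the critical value is convex in the residuals.

2. The choice of norm matters. At $\alpha=1/e$, subadditivity fails for every $\ell_p$ norm with $p\ne2$. For the $\ell_1$ and maximum norms of vectors generated by $d\ge2$ normal variables, it holds if and only if $\alpha\le P(\chi_1^2>d+1)$.

3. The plug-in test can reject a correct hypothesis with probability arbitrarily close to one. Two instruments and homoskedastic normal errors suffice.

4. If the nuisance parameter enters linearly, multiplying the plug-in statistic by $1-\hat\kappa^2$ restores validity. With one nuisance regressor, $\hat\kappa^2$ is the ratio of the critical value to the statistic when the same test is applied to the first stage.

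Three bodies of research are related. The first concerns Studentized Anderson-Rubin statistics. Dufour and Taamouti (2005) and Londschien and Bühlmann (2024) describe the resulting confidence sets as quadrics, and Schlemper and Moreira (2026) invert the heteroskedasticity-robust test by solving polynomial inequalities. The critical value of these statistics is a constant, so our question does not arise. Result 3 is analogous to the failure of overidentification tests with weak instruments found by Staiger and Stock (1997).

The second concerns chance constraints and contains the closest earlier work. Van Ackooij and Malick (2019) and Laguel, van Ackooij, Malick, and Ramalho (2021) use polar coordinates to prove convexity above a probability threshold that depends on the dimension. Applied to our problem, their argument requires $\alpha\le P(\chi_1^2>d+1)$, which excludes $\alpha=0.05$ as soon as $d\ge3$. Result 2 shows that this bound is exact for general norms, and result 1 replaces it with the best dimension-free constant for the Euclidean norm. Lubin, Bienstock, and Vielma (2016) prove convexity for the absolute value of a scalar normal variable. They also give a numerical counterexample for a bivariate Euclidean length, at a level near 0.45.

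The third concerns weighted sums of chi-square variables. The theorem of Cordero-Erausquin, Fradelizi, and Maurey (2004) implies that the logarithm of any quantile is convex in the logarithms of the weights, which is weaker than subadditivity. Bakirov (1995) and Roosta-Khorasani and Székely (2016) compare tail probabilities under majorization at points beyond twice the mean. A quantile of fixed level lies below this range when there are many weights of similar size. None of these papers gives the triangle inequality at a level that is independent of the dimension.

Our proof diagonalizes the Hessian of the quantile explicitly and then shows that a negative eigenvalue forces the tail probability above $1/e$.

Section 2 describes the model and the tests. Section 3 gives the results on the triangle inequality, and Section 4 applies them to composite hypotheses. Section 5 concludes. All proofs are in the appendix, Section 6.

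## 2. THE MODEL, HYPOTHESIS, AND TESTS

### 2.1 *The Model and Hypothesis*

Consider the model

$$(2.1)\qquad Y=g(X,\vartheta)+W'\beta+U;\qquad E(U\mid Z)=0,$$

where $g$ is known, $W$ is a $k\times1$ vector of possibly endogenous variables, and $Z$ is a $q\times1$ vector of instruments. The null hypothesis is $H_0:\vartheta=\vartheta_0$, and $\beta\in\mathbb R^k$ is a nuisance parameter. If the term $g$ is absent, the tests below are specification tests of a linear IV model.

The data are $\{Y_i,X_i,W_i,Z_i:i=1,\dots,n\}$. Let $\mathbf W$ be the $n\times k$ matrix with rows $W_i'$. Let $e(b)$ be the vector of residuals $Y_i-g(X_i,\vartheta_0)-W_i'b$.

### 2.2 *Test Statistics and Critical Values*

Let $\|\cdot\|$ be the Euclidean norm, and let $0<\alpha<1$. For a $q\times d$ matrix $A$, define

$$r_\alpha(A)=\text{the }1-\alpha\text{ quantile of }\|A\xi\|,\qquad \xi\sim N(0,I_d).$$

For $e\in\mathbb R^n$, let $A(e)$ be the $q\times n$ matrix whose $i$'th column is $n^{-1/2}(Z_ie_i-n^{-1}\sum_lZ_le_l)$. This matrix is linear in $e$, and $A[e(b)]A[e(b)]'$ is Horowitz's covariance estimator. His statistic and critical value are

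$$(2.2)\qquad T_n(b)=\Big\|n^{-1/2}\sum_{i=1}^nZ_ie_i(b)\Big\|^2,\qquad \hat c_\alpha(b)=r_\alpha\{A[e(b)]\}^2 .$$

We treat quantiles as exact and ignore simulation error.

The *projection test* rejects $H_0$ if $T_n(b)>\hat c_\alpha(b)$ for all $b$. Under $H_0$, its rejection probability is at most

$$(2.3)\qquad P[T_n(\beta)>\hat c_\alpha(\beta)].$$

This is the rejection probability for a correct simple hypothesis, which is the subject of Horowitz (2018, Theorem 3.1). It does not depend on the strength of the instruments. The *plug-in test* rejects $H_0$ if $T_n(\hat b)>\hat c_\alpha(\hat b)$, where $\hat b$ minimizes $T_n$.

## 3. MAIN RESULTS

### 3.1 *The Euclidean Norm*

<u>Theorem 3.1</u>: If $\alpha\le1/e$, then for all $q$ and $d$ and all $q\times d$ matrices $A$ and $B$,

$$(3.1)\qquad r_\alpha(A+B)\le r_\alpha(A)+r_\alpha(B).$$

If $\alpha>1/e$, then (3.1) fails for some diagonal $2\times2$ matrices. ∎

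Any two centered, jointly normal vectors in $\mathbb R^q$ have the joint distribution of some pair $(A\xi,B\xi)$. Thus, the theorem places no restriction on their covariance matrices or on the dependence between them.

<u>Corollary 3.1</u>: The function $e\mapsto r_\alpha[A(e)]$ is a seminorm on $\mathbb R^n$ for all $n$, $q$, and $Z_1,\dots,Z_n$ if and only if $\alpha\le1/e$. In that case $\hat c_\alpha(b)^{1/2}$ and $\hat c_\alpha(b)$ are convex functions of $b$ in every sample. ∎

The seminorm property does not depend on how the residuals are formed. In a nonlinear or quantile IV model, it bounds the change in $\hat c_\alpha^{1/2}$ between two residual vectors $e$ and $\tilde e$ by $r_\alpha[A(e-\tilde e)]$.

### 3.2 *Other Norms*

A test can also be based on another norm of the sample moments, such as their largest absolute value. The next theorem concerns (3.1) when another norm on $\mathbb R^q$ is used in the definition of $r_\alpha$. Define $\alpha_d=P(\chi_1^2>d+1)$.

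<u>Theorem 3.2</u>: Let $d\ge2$.

(i) If $\alpha\le\alpha_d$, then (3.1) holds for every $q$, every norm on $\mathbb R^q$, and all $q\times d$ matrices.

(ii) If $\alpha>\alpha_d$, then (3.1) fails for the $\ell_1$ norm for some $q$ and some $q\times d$ matrices. The same is true of the $\ell_\infty$ norm.

(iii) If $\alpha=1/e$, $1\le p\le\infty$, and $p\ne2$, then (3.1) fails for the $\ell_p$ norm for some $q$ and some $q\times2$ matrices. ∎

Part (i) specializes the argument of van Ackooij and Malick (2019) and is included to show that part (ii) is exact. Because $\alpha_3\approx0.0455$, the maximum norm violates (3.1) at the 0.05 level with only three normal variables.

## 4. TESTING A COMPOSITE HYPOTHESIS

### 4.1 *The Plug-In Test*

Let $q=2$, $k=1$, and $\beta=0$, and let $H_0$ be true. Let $Z\sim N[0,\operatorname{diag}(\sigma^2,1)]$, $U\sim N(0,1)$, and $U^*\sim N(0,1)$ be independent. Let $Z^{(1)}$ be the first component of $Z$, and draw a random sample with

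$$(4.1)\qquad W=n^{-1/2}\gamma\sigma^{-2}Z^{(1)}+U+\eta U^*.$$

<u>Theorem 4.1</u>: For any $\alpha\in(0,1)$, $C\ge1$, and $\delta>0$, there are $\sigma,\gamma,\eta\in(0,1]$ such that

$$\liminf_{n\to\infty}P[T_n(\hat b)>C\hat c_\alpha(\hat b)]\ge1-\delta .$$

The ratio $\gamma/\sigma$ can be any prescribed positive number. ∎

Thus, a wide margin between the plug-in statistic and its critical value gives no protection. Neither does a large concentration parameter, which equals $\gamma^2/[\sigma^2(1+\eta^2)]$ here. Giving the instruments equal variances does not remove the problem. If $\sigma=1$, and $\eta$ and then $\gamma$ tend to zero, the limiting rejection probability of the 0.05-level plug-in test is about 0.29.

### 4.2 *A Corrected Test*

Let $D=n^{-1/2}\sum_iZ_iW_i'$, and suppose that $D$ has rank $k$. Define

$$\hat\kappa=\max_{v\ne0}\frac{r_\alpha[A(\mathbf Wv)]}{\|Dv\|}.$$

The square of this ratio is the critical value divided by the statistic for testing $E(ZW'v)=0$. To avoid the maximization, choose $v_1,\dots,v_k$ so that $Dv_1,\dots,Dv_k$ are orthonormal, and define

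$$\bar\kappa^2=\sum_{l=1}^kr_\alpha[A(\mathbf Wv_l)]^2 .$$

If $k=1$, then $\bar\kappa=\hat\kappa$.

<u>Theorem 4.2</u>: Let $\alpha\le1/e$. The following hold in every sample in which $D$ has rank $k$.

(i) $\hat\kappa\le\bar\kappa$. If $\hat\kappa\le\kappa<1$, then for every $b$

$$(4.2)\qquad T_n(b)^{1/2}-\hat c_\alpha(b)^{1/2}\ \ge\ [(1-\kappa^2)T_n(\hat b)]^{1/2}-\hat c_\alpha(\hat b)^{1/2}.$$

(ii) If $\hat\kappa>1$, the projection test does not reject.

(iii) Let $\Delta\subset\mathbb R^k$ be a simplex, and let $L$ be the affine function that equals $\hat c_\alpha^{1/2}$ at its vertices. Then on $\Delta$

$$0\le L(b)-\hat c_\alpha(b)^{1/2}\le\hat\kappa\max_{b_1,b_2\in\Delta}\|D(b_1-b_2)\|.\quad∎$$

The corrected test is:

1. Compute $\hat b$ by least squares, and compute $T_n(\hat b)$.

2. Compute $\hat c_\alpha(\hat b)$ and $\bar\kappa^2$. This requires $k+1$ quantiles.

3. Reject $H_0$ if $(1-\bar\kappa^2)T_n(\hat b)>\hat c_\alpha(\hat b)$. Do not reject if $D$ has rank less than $k$.

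By (4.2), this test rejects only if the projection test does. Therefore, its probability of rejecting a correct $H_0$ is at most (2.3), for any $n$ and any strength of the instruments.

The correction costs little when the instruments are strong. If the population is fixed, $E\|ZW'\|^2<\infty$, and $E(ZW')$ has rank $k$, then $\bar\kappa^2=O_p(n^{-1})$. The factor $1-\kappa^2$ in (4.2) cannot be increased, because the bound is attained in the limit of model (4.1) with $\eta=0$.

The corrected test and the projection test can disagree only if

$$(1-\bar\kappa^2)T_n(\hat b)\le\hat c_\alpha(\hat b)<T_n(\hat b).$$

In that event, part (iii) gives a search with a guaranteed error. On each simplex of a partition, minimize the convex function $T_n^{1/2}-L$. The result is a lower bound on the minimum of $T_n^{1/2}-\hat c_\alpha^{1/2}$ over that simplex, and its error is at most the bound in part (iii).

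## 5. CONCLUSIONS

The square root of the critical value of the non-Studentized Anderson-Rubin test is a seminorm of the residuals at all levels up to $1/e$, and in general at no higher level. This fact converts the plug-in test, which can be badly oversized, into a valid test that needs no search. The correction requires the nuisance parameter to enter linearly. We have not determined whether (3.1) holds at some positive, dimension-free level for $\ell_p$ norms with $1<p<\infty$ and $p\ne2$.

## 6. APPENDIX: PROOFS OF THEOREMS

Lemmas 6.1-6.4 are used to prove Theorem 3.1. They share the following notation.

Let $q\ge2$ and $s_1>\dots>s_q>0$. Put $w_j=1/(2s_j^2)$ and $y_j=s_j^2\xi_j^2$. The $y_j$ are independent with densities $(w_j/\pi)^{1/2}y^{-1/2}e^{-w_jy}$. Let $f$ be the density of $Q=\sum_jy_j$. It is continuous and positive on $(0,\infty)$, and $f(t)=O(t^{q/2-1})$ as $t\downarrow0$. Let $x$ satisfy $P(Q>x)=\alpha$, and define

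$$m_j(t)=E(y_j\mid Q=t),\qquad m_j=m_j(x),\qquad S_{jl}=E(y_jy_l\mid Q=x).$$

Let $m=(m_1,\dots,m_q)'$, $M=\operatorname{diag}(m_j)$, and $\Omega=\operatorname{diag}(w_j)$, and let $\mathbf 1$ be a vector of ones. Then $\sum_jm_j(t)=t$ and $S\mathbf 1=xm$.

The equation

$$(6.1)\qquad \sum_{j=1}^q\frac{m_j}{w_j-z}=0$$

has exactly one root $z_i$ in each interval $(w_i,w_{i+1})$, $i=1,\dots,q-1$. Let $v^{(i)}$ be the vector with components $1/(w_j-z_i)$, and let $\tau_i=x-\frac12\sum_jv_j^{(i)}$.

<u>Lemma 6.1</u>: The vectors $v^{(i)}$ are a basis of $\{v:v'm=0\}$. Let $v=\sum_ia_iv^{(i)}$, and let $c(t)$ be the $1-\alpha$ quantile of $\sum_j(1+tv_j)^2y_j$. Then $c'(0)=0$ and

$$c''(0)=\sum_{i=1}^{q-1}a_i^2\,(4z_i\tau_i-2)\,v^{(i)\prime}Mv^{(i)}.$$

<u>Proof</u>: Hold $x$ fixed, and let $\ell_j=\log s_j^2$. Then $\partial P(Q>x)/\partial\ell_j=f(x)m_j$. The right-hand side is the integral of $y_j$ times the joint density of the $y$'s over the simplex $\{Q=x\}$. The derivative of the logarithm of that density with respect to $\ell_l$ is $w_ly_l-1/2$. Therefore,

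$$\frac{\partial^2P(Q>x)}{\partial\ell_j\,\partial\ell_l}=f(x)\,(w_lS_{jl}-m_j/2).$$

Symmetry of the mixed derivatives gives

$$(6.2)\qquad (w_l-w_j)S_{jl}=(m_j-m_l)/2 .$$

These are the Euler-Poisson equations for Dirichlet averages (Carlson 1977).

Along the path in the lemma, $\ell_j'(0)=2v_j$ and $\ell_j''(0)=-2v_j^2$. If $v'm=0$, implicit differentiation yields $c'(0)=0$ and

$$(6.3)\qquad c''(0)=4v'S\Omega v-2v'Mv .$$

This formula does not require the $s_j$ to be distinct.

Now let $v=v^{(i)}$. Then $v'm=0$ by (6.1), and $v_l-v_j=-(w_l-w_j)v_jv_l$. By (6.2),

$$(Sv)_j=xm_jv_j+\sum_lS_{jl}(v_l-v_j)=xm_jv_j-\frac{v_j}2\sum_l(m_j-m_l)v_l=\tau_im_jv_j .$$

Because $\Omega v^{(i)}=z_iv^{(i)}+\mathbf 1$, it follows that

$$S\Omega v^{(i)}=z_i\tau_iMv^{(i)}+xm .$$

For $i\ne l$ we have $v_j^{(i)}v_j^{(l)}=(v_j^{(i)}-v_j^{(l)})/(z_i-z_l)$, so $v^{(i)\prime}Mv^{(l)}=0$ by (6.1). Hence the $q-1$ vectors $v^{(i)}$ are a basis of $\{v:v'm=0\}$. Substitution into (6.3) completes the proof. Q.E.D.

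We must now bound $z_i\tau_i$ from below. Fix a root $z=z_i$. Multiplying every $s_j^2$ and $x$ by $z$ leaves $\alpha$ and $z_i\tau_i$ unchanged and makes the root equal to 1. Assume in Lemmas 6.2-6.4 that this has been done. Define

$$\epsilon_j=w_j-1,\qquad \epsilon=-\epsilon_1\in(0,1),\qquad \mu=\sum_j\frac1{2\epsilon_j},\qquad \tau=\tau_i=x-\mu .$$

Let $\rho(t)=e^tf(t)$ for $t>0$ and $\rho(t)=0$ otherwise. For $t>0$ and $y\ge0$, define

$$h_t(y)=\frac{\rho(t-y)}{\rho(t)},\qquad F_t=\int_0^\infty h_t(y)\,dy,\qquad \bar y_t=F_t^{-1}\int_0^\infty yh_t(y)\,dy .$$

<u>Lemma 6.2</u>:

(i) $m_j(t)=\frac12\int_0^\infty h_t(y)e^{-\epsilon_jy}dy$.

(ii) $0<\mu<x$, $\bar y_x=\tau$, and $\bar y_t\ge t-\mu$ for $0<t\le x$.

(iii) If $a>\epsilon$, then every upper level set of $y\mapsto h_t(y)e^{ay}$ is an interval.

(iv) If $F_t<1/\epsilon$, then $\bar y_t\le F_t$.

<u>Proof</u>: Multiplying the density of $y_j$ by its argument has the same effect as convolving it with $\frac12e^{-w_jy}$, $y>0$. Therefore,

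$$(6.4)\qquad \rho_j(t)\equiv\rho(t)m_j(t)=\frac12\int_0^t\rho(t-y)e^{-\epsilon_jy}dy,$$

which is (i).

By (6.4), $\rho_j'=\rho/2-\epsilon_j\rho_j$. Also, $\sum_j\rho_j(t)=t\rho(t)$. Hence

$$J(t)\equiv\sum_j\frac{\rho_j(t)}{\epsilon_j}=\int_0^t(\mu-u)\rho(u)\,du=\rho(t)F_t\,(\bar y_t-t+\mu).$$

Equation (6.1) says that $J(x)=0$. The integrand is positive for $u<\mu$ and negative for $u>\mu$. Therefore $0<\mu<x$ and $J\ge0$ on $[0,x]$. This proves (ii).

If $a>\epsilon$, then $1-a<w_1$, so $e^{(1-a)u}f(u)$ is proportional to the density of a sum of independent gamma variables. Such a sum is self-decomposable, and every self-decomposable distribution is unimodal (Yamazato 1978). Setting $u=t-y$ gives (iii).

For (iv), take $a=1/F_t$. By (iii), the set on which $h_t(y)\ge e^{-ay}$ is an interval. It contains 0 and has a finite right endpoint $y^*$. Hence $\int_0^\infty(y-y^*)[h_t(y)-e^{-ay}]\,dy\le0$. Both $h_t$ and $e^{-ay}$ integrate to $F_t$, so $F_t\bar y_t\le F_t^2$. Q.E.D.

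<u>Lemma 6.3</u>: If $\tau\le1/2$, then $\rho(t)\le\rho(x)$ for $t\le x$, and $\rho(t)\ge\rho(x)$ for $t\ge x$.

<u>Proof</u>: Suppose first that $w_1+w_2\le2$. The density of $y_1+y_2$ at $t>0$ is

$$(w_1w_2)^{1/2}e^{-(w_1+w_2)t/2}I_0[(w_2-w_1)t/2],$$

where $I_0$ is the modified Bessel function. Its product with $e^t$, extended by zero to $t\le0$, is nondecreasing. The function $\rho$ is the convolution of this product with a nonnegative measure, so $\rho$ is nondecreasing.

Suppose now that $w_1+w_2>2$. Then $\epsilon_j>\epsilon$ for every $j\ge2$. Because $\mu>0$, we must have $q\ge3$. Thus $\rho(0+)=0$, and $\rho$ attains its maximum over $(0,x]$ at some point $t_0$. It suffices to prove that

$$(6.5)\qquad \rho(t)\ge\rho(t_0)\quad\text{for all }t\ge t_0,$$

because (6.5) implies that $\rho(x)=\rho(t_0)$.

Write $m^0=m_1(t_0)$. By Lemma 6.2(i), $F_{t_0}\le2m^0$. If $F_{t_0}<1/\epsilon$, then $t_0-\mu\le\bar y_{t_0}\le F_{t_0}$ by Lemma 6.2(ii) and (iv). Otherwise, $t_0-\mu\le\tau<1/\epsilon\le F_{t_0}$. In either case $t_0-\mu\le2m^0$.

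Define $a_j=1/(2\epsilon_j)-m_j(t_0)$. Because $h_{t_0}\le1$, Lemma 6.2(i) gives $a_j\ge0$ for $j\ge2$. Moreover,

$$(6.6)\qquad a_1=-\frac1{2\epsilon}-m^0,\qquad \sum_{j\ge2}a_j=\mu-t_0-a_1\ge\frac1{2\epsilon}-m^0 .$$

Assume that (6.5) fails at some $t$. Let $t_1=t_0+\delta$ minimize $\rho$ over $[t_0,t]$. Then $\delta>0$, $\rho(t_1)<\rho(t_0)$, and $h_{t_1}\ge1$ on $[0,\delta]$. Splitting the integral in (6.4) at $y=\delta$ yields

$$m_j(t_1)=e^{-\epsilon_j\delta}m_j(t_0)\frac{\rho(t_0)}{\rho(t_1)}+\frac12\int_0^\delta h_{t_1}(y)e^{-\epsilon_jy}dy\ >\ m_j(t_0)+a_j(1-e^{-\epsilon_j\delta}).$$

Sum over $j$. Using (6.6), and $a_j\ge0$ and $\epsilon_j>\epsilon$ for $j\ge2$, we obtain

$$\begin{aligned}\delta&>\Big(\frac1{2\epsilon}+m^0\Big)(e^{\epsilon\delta}-1)+\Big(\frac1{2\epsilon}-m^0\Big)(1-e^{-\epsilon\delta})\\&=\frac{\sinh(\epsilon\delta)}\epsilon+2m^0[\cosh(\epsilon\delta)-1]\ \ge\ \delta .\end{aligned}$$

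This contradiction proves (6.5). Q.E.D.

<u>Lemma 6.4</u>: If $\tau\le1/2$, then $\alpha\ge e^{-2\tau}$.

<u>Proof</u>: Write $h=h_x$ and $F=F_x$. By Lemma 6.3, $f(x+t)\ge f(x)e^{-t}$ for $t\ge0$, so $\alpha\ge f(x)$. Also, $1-\alpha=f(x)\int_0^\infty e^yh(y)\,dy$. Therefore,

$$(6.7)\qquad \frac1\alpha\le1+\int_0^\infty e^yh(y)\,dy .$$

We bound the integral by a crossing argument of the kind used by Karlin and Novikoff (1963). By Lemma 6.3, $h\le1$. Hence $\tau F=\int yh\,dy\ge F^2/2$, and $F\le2\tau\le1<1/\epsilon$. Lemma 6.2(iv) then gives $\tau\le F$. Define

$$\lambda=[F(2\tau-F)]^{1/2},\qquad y_0=F-\lambda .$$

Then $\lambda\le\tau\le\min(F,1/2)$, so $y_0\ge0$. Let $h^*(y)=1$ for $0\le y\le y_0$. For $y>y_0$, let $h^*(y)=e^{-(y-y_0)/\lambda}$, interpreted as zero if $\lambda=0$. Then

$$\int h^*dy=F=\int h\,dy,\qquad \int yh^*dy=\frac{F^2+\lambda^2}2=\tau F=\int yh\,dy .$$

If $\lambda=0$, these equations and $h\le1$ imply that $h=h^*$ almost everywhere. If $\lambda>0$, the set $\{h>h^*\}$ lies in $(y_0,x)$, and it is an interval by Lemma 6.2(iii) with $a=1/\lambda$. By convexity of $e^y$, there is an affine function $L$ such that $e^y\le L(y)$ on this interval and $e^y\ge L(y)$ off it. Then $(e^y-L)(h-h^*)\le0$ everywhere, and $\int L\,(h-h^*)\,dy=0$. In both cases,

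$$1+\int_0^\infty e^yh\,dy\le1+\int_0^\infty e^yh^*dy=\frac{e^{y_0}}{1-\lambda}.$$

Now $-\log(1-\lambda)\le\lambda+\lambda^2$ for $0\le\lambda\le1/2$, and $F\le1$. Hence the logarithm of the right-hand side is at most $F+\lambda^2\le F+\lambda^2/F=2\tau$. Combine this with (6.7). Q.E.D.

<u>Proof of Theorem 3.1</u>: Let $\alpha\le1/e$. By adding zero rows or columns, we may assume that $q=d\ge2$. Define $r(s)=r_\alpha[\operatorname{diag}(s)]$ for $s\in\mathbb R^q$. This function is continuous, homogeneous of degree one, and positive for $s\ne0$. It is invariant to permutations and sign changes and is nondecreasing in each $|s_j|$. By the implicit function theorem, it is smooth on the open positive orthant.

Consider a point with $s_1>\dots>s_q>0$. If $z_i\tau_i<1/2$ for some $i$, then Lemma 6.4 gives $\alpha>1/e$. Therefore $z_i\tau_i\ge1/2$ for every $i$. By Lemma 6.1, $r=c^{1/2}$ has a nonnegative second derivative in every direction $(s_1v_1,\dots,s_qv_q)$ with $v'm=0$. Every vector is the sum of such a direction and a multiple of $s$, and the Hessian of $r$ annihilates $s$ by homogeneity. Hence the Hessian is positive semidefinite at $s$.

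By symmetry and continuity, the Hessian is positive semidefinite throughout the open orthant. Thus $r$ is convex, and therefore subadditive, on the closed orthant. With absolute values taken componentwise,

$$r(s+\tilde s)\le r(|s|+|\tilde s|)\le r(s)+r(\tilde s)$$

for all $s,\tilde s\in\mathbb R^q$. So $r$ is a norm that is invariant to permutations and sign changes. By a theorem of von Neumann (1937), any such norm, applied to the singular values of a matrix, is a norm on matrices. Rotation invariance of $\xi$ and of $\|\cdot\|$ shows that this matrix norm is $r_\alpha$. This proves (3.1).

Now let $\alpha>1/e$. Take $q=2$, $s=(1,1)'$, and $v=(1,-1)'$. Then $x=2\log(1/\alpha)<2$. Conditional on $Q=x$, $y_1-y_2=x\cos2\phi$ with $\phi$ uniformly distributed. Hence $v'm=0$, $v'S\Omega v=x^2/4$, and $v'Mv=x$. By (6.3), $c'(0)=0$ and $c''(0)=x(x-2)<0$. Therefore, (3.1) fails for $A=\operatorname{diag}(1+t,1-t)$ and $B=\operatorname{diag}(1-t,1+t)$ when $t>0$ is small. Q.E.D.

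<u>Proof of Corollary 3.1</u>: Sufficiency and convexity follow from Theorem 3.1, because $A(e)$ is linear in $e$ and $e(b)$ is affine in $b$. For necessity, let $n=4$, and let the $Z_i$ be $(1,0)'$, $(-1,0)'$, $(0,1)'$, and $(0,-1)'$. If $e=(s_1,s_1,s_2,s_2)'$, then $A(e)A(e)'=\operatorname{diag}(s_1^2,s_2^2)/2$. The counterexample in Theorem 3.1 now applies. Q.E.D.

<u>Proof of Theorem 3.2</u>: Let $u$ be uniformly distributed on the unit sphere of $\mathbb R^d$. Define $H(t)=P(\chi_d^2>t^{-2})$ for $t>0$ and $H(0)=0$. For any seminorm $N$ on $\mathbb R^d$,

$$P[N(\xi)>1]=E\,H[N(u)].$$

The derivative $H'(t)$ is a positive multiple of $t^{-d-1}\exp[-1/(2t^2)]$. Hence $H'$ and $H''$ are bounded and continuous on $[0,\infty)$. With $t_d=(d+1)^{-1/2}$, $H''$ is positive on $(0,t_d)$ and negative on $(t_d,\infty)$.

Part (i): Let $\|\cdot\|_*$ be the norm, and suppose that $P(\|A\xi\|_*>1)\le\alpha$. Let $u_0$ be a unit vector with $\|Au_0\|_*=t>0$. A supporting linear functional gives a vector $a$ with $\|a\|\ge t$ and $\|A\xi\|_*\ge|a'\xi|$. Thus $P(\chi_1^2>t^{-2})\le\alpha\le\alpha_d$, and $t\le t_d$. Because $H$ is increasing and convex on $[0,t_d]$, the set $\{A:P(\|A\xi\|_*>1)\le\alpha\}$ is convex. This set is $\{r_\alpha\le1\}$, so (3.1) follows by homogeneity.

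Part (ii): Let $N_0(u)=t_0|u_1|$, where $P(\chi_1^2>t_0^{-2})=\alpha$. Then $t_0>t_d$. Because $d\ge2$, there is a nonzero, even, continuous function $\psi_0$ on the sphere that vanishes outside $\{N_0>t_d\}$ and satisfies $E[H'(N_0)\psi_0]=0$. It also satisfies $E[H''(N_0)\psi_0^2]<0$.

An even signed measure on the sphere that annihilates all the functions $u\mapsto|a'u|$ is zero (Schneider 2014, Section 3.5). By the Hahn-Banach theorem, $\psi_0$ can therefore be approximated uniformly by a finite sum $\psi_1=\sum_i\nu_i|a_i'u|$. Let $N$ be the multiple of $N_0+\delta\sum_i|a_i'u|$ for which $EH(N)=\alpha$. Let $\psi$ be $\psi_1$ minus the multiple of $N$ that makes $E[H'(N)\psi]=0$. If $\psi_1$ is close enough to $\psi_0$, and $\delta>0$ is then small enough, $N$ and $\psi$ are uniformly close to $N_0$ and $\psi_0$. Consequently $E[H''(N)\psi^2]<0$, and

$$EH(N\pm t\psi)<\alpha=EH(N)$$

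for small $t>0$.

For small $t$, the functions $N\pm t\psi$ are combinations of $|u_1|$ and the $|a_i'u|$ with positive coefficients. Let the rows of $A_\pm$ be the corresponding linear forms multiplied by these coefficients. Then $N\pm t\psi=\|A_\pm u\|_1$ and $2N=\|(A_++A_-)u\|_1$. Hence $r_\alpha(A_\pm)<1$ and $r_\alpha(A_++A_-)=2$. The result for $\ell_\infty$ follows because $\|y\|_1=\|Ky\|_\infty$, where the rows of $K$ are all the vectors of signs.

Part (iii): The cases $p=1$ and $p=\infty$ follow from part (ii). Let $1<p<\infty$ and $u=(\cos\phi,\sin\phi)'$. For a constant $\lambda$, define

$$N_t(u)=C_p\Big\{\int_0^{2\pi}\big|\cos(\omega-\phi)+t[\cos(\omega+\phi)+\lambda\cos(3\omega-\phi)]\big|^p\,d\omega\Big\}^{1/p},$$

where $C_p$ is chosen so that $N_0\equiv1$. The expression inside the absolute value is linear in $u$ and affine in $t$. Its zeros in $\omega$ are simple when $t$ is small, so $N_t$ is smooth in $(t,\phi)$ near $t=0$.

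Let $\theta=\omega-\phi$ have density proportional to $|\cos\theta|^p$. The first two derivatives of $N_t$ at $t=0$ are $\dot N=E_\theta R$ and $\ddot N=(p-1)\operatorname{Var}_\theta R$, where

$$R=\cos2\phi\,[1+\lambda(4\cos^2\theta-3)]-\sin2\phi\,\tan\theta\,[1+\lambda(4\cos^2\theta-1)].$$

We have $E_\theta\sin^2\theta=1/(p+2)$ and $E_\theta\tan^2\theta=1/(p-1)$. With $\nu=(p-2)/(p+2)$, it follows that

$$\dot N=(1+\lambda\nu)\cos2\phi,\qquad \ddot N=(1+6\lambda\nu)\sin^22\phi+O(\lambda^2).$$

Let $\Pi(t)=P[N_t(\xi)>2^{1/2}]=E\exp[-N_t(u)^{-2}]$. Then $\Pi(0)=1/e$, $\Pi'(0)=0$, and

$$\Pi''(0)=(2/e)\,E(\ddot N-\dot N^2)=(4/e)\lambda\nu+O(\lambda^2).$$

If $p\ne2$, this is negative for a small $\lambda$ of suitable sign. For small $t>0$, the $1-1/e$ quantiles of $N_t(\xi)$ and $N_{-t}(\xi)$ are then both below that of $N_0(\xi)$. These strict inequalities persist when the integral is replaced by a fine Riemann sum, because the sums converge uniformly in $u$. This gives a violation of (3.1) for an $\ell_p$ norm. Q.E.D.

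<u>Proof of Theorem 4.1</u>: Let $\Lambda=\operatorname{diag}(\sigma^2,1)$, and let $G$ and $G^*$ be independent $N(0,\Lambda)$ vectors. As $n\to\infty$, $(n^{-1/2}\sum_iZ_iU_i,\,D)$ converges in distribution to $(G,\tilde D)$, where $\tilde D=(\gamma,0)'+G+\eta G^*$. The covariance estimator is a quadratic polynomial in $b$. Its coefficients converge in probability to those of $[(1-b)^2+\eta^2b^2]\Lambda$. Let $c=r_\alpha(\Lambda^{1/2})^2$, which is at most $2\log(1/\alpha)$. Then

$$[T_n(\hat b),\ \hat c_\alpha(\hat b)]\to^d\big[\,\|G-\tilde b\tilde D\|^2,\ \ c\{(1-\tilde b)^2+\eta^2\tilde b^2\}\big],\qquad \tilde b=\tilde D'G/\|\tilde D\|^2 .$$

If $\eta=0$, the two limits are $\gamma^2\tilde D_2^2/\|\tilde D\|^2$ and $c\gamma^2\tilde D_1^2/\|\tilde D\|^4$. The first exceeds $C$ times the second if and only if

$$(6.8)\qquad \tilde D_2^2\,\|\tilde D\|^2>Cc\,\tilde D_1^2 .$$

Here $\tilde D_1\sim N(\gamma,\sigma^2)$ and $\tilde D_2\sim N(0,1)$. The probability of (6.8) tends to one as $\gamma$ and $\sigma$ tend to zero in any fixed ratio. Fix them so that it exceeds $1-\delta$. The limits are almost surely continuous in $\eta$ at zero. By Fatou's lemma, the corresponding strict inequality has probability above $1-\delta$ for small $\eta>0$. The portmanteau theorem completes the proof. Q.E.D.

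If $\sigma=C=1$ and $\gamma\to0$, then $c=2\log(1/\alpha)$. With $\phi$ uniform and $\Phi$ the standard normal distribution function, the probability of (6.8) tends to

$$E\exp[-(c/2)\cot^2\phi]=2\alpha^{-1}[1-\Phi(c^{1/2})].$$

This is about 0.29 when $\alpha=0.05$.

<u>Proof of Theorem 4.2</u>:

Part (i): Let $v=\sum_la_lv_l$, so that $\|Dv\|=\|a\|$. Corollary 3.1 and the Cauchy-Schwarz inequality give

$$r_\alpha[A(\mathbf Wv)]\le\sum_l|a_l|\,r_\alpha[A(\mathbf Wv_l)]\le\bar\kappa\|Dv\|.$$

Hence $\hat\kappa\le\bar\kappa$. Corollary 3.1 also gives

$$(6.9)\qquad |\hat c_\alpha(b_1)^{1/2}-\hat c_\alpha(b_2)^{1/2}|\le\hat\kappa\,\|D(b_1-b_2)\|$$

for all $b_1$ and $b_2$.

Let $\delta=\|D(b-\hat b)\|$. Because $\hat b$ is a least-squares solution, $T_n(b)=T_n(\hat b)+\delta^2$. By the Cauchy-Schwarz inequality and (6.9),

$$T_n(b)^{1/2}\ge[(1-\kappa^2)T_n(\hat b)]^{1/2}+\kappa\delta,\qquad \hat c_\alpha(b)^{1/2}\le\hat c_\alpha(\hat b)^{1/2}+\kappa\delta .$$

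Subtraction yields (4.2).

In the limit of (4.1) with $\eta=0$, $\hat c_\alpha(b)^{1/2}=c^{1/2}|1-b|$ and $\hat\kappa=c^{1/2}/\|\tilde D\|$. If $\kappa=\hat\kappa<1$, both of the last two inequalities are equalities when $\hat b$ lies between 1 and $b$ and $\delta^2=\kappa^2T_n(\hat b)/(1-\kappa^2)$. This establishes the attainment claimed in Section 4.2.

Part (ii): Let $v$ attain the maximum in the definition of $\hat\kappa$. As $t\to\infty$,

$$t^{-1}[T_n(tv)^{1/2}-\hat c_\alpha(tv)^{1/2}]\to(1-\hat\kappa)\|Dv\|<0 .$$

Part (iii): The first inequality is convexity of $\hat c_\alpha^{1/2}$. The second follows from (6.9), because $L(b)$ is a weighted average of the values of $\hat c_\alpha^{1/2}$ at the vertices. Q.E.D.
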